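# A shortcut for Thomas Bayes' walk on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo, Kerkyacharian and Picard determined the posterior contraction rate of a heat kernel prior with random time on a compact metric space. We give a short, elementary proof of their upper bounds, in white noise, regression and density estimation, and of their lower bound. The assumptions are unchanged and the logarithmic factor is exact. All estimates on the prior come from one truncation of its eigenfunction expansion.

**Keywords:** Bayesian nonparametrics · Heat kernel · Random series priors

## 1 Introduction

Throughout, $\mathcal M$ is a compact metric space of dimension $d$ carrying a Borel probability measure $\mu$, and $\mathbb L^p=\mathbb L^p(\mathcal M,\mu)$. An unknown function $f$ on $\mathcal M$ is to be recovered in one of three experiments.

1. *Gaussian white noise.* The data are $dX^{(n)}=f\,d\mu+n^{-1/2}dZ$, with $Z$ a white noise on $(\mathcal M,\mu)$.
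2. *Fixed design regression.* The data are $Y_i=f(x_i)+Z_i$, $i\le n$, with arbitrary fixed points $x_i\in\mathcal M$ and independent $N(0,1)$ errors.
3. *Density estimation.* The data are $n$ independent draws from the $\mu$-density $f$.

Building on van der Vaart and van Zanten [16], Castillo, Kerkyacharian and Picard [4] take as prior a Gaussian field whose covariance is the heat kernel at a random time. They prove that, for every Besov smoothness $s>0$, the posterior contracts at rate $(\log n/n)^{s/(2s+d)}$ in the three experiments. They also prove that this rate is sharp in white noise.

Their proof, which is the only one we know, goes through the concentration function of the field; see also [3]. The localized frames of [5] give the entropy of the unit ball of the reproducing kernel Hilbert space. Duality of entropy numbers and the results of Li and Linde [11] give a rough small ball estimate, which is then sharpened following Kuelbs and Li [10]. Borell's inequality supplies a sieve, and the testing theory of [6, 7] concludes. The lower bound also requires Carl's inequality and a constrained minimization in Hilbert space.

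We replace this chain by the following observation. At a time of order $m^{-2/d}\log n$, the terms of the eigenfunction expansion beyond the $m$-th contribute at most $1/n$ in sup-norm, with overwhelming probability. At the same time, a fixed proportion of the first $m$ coefficients have standard deviation at least $n^{-\gamma}$, with $\gamma$ small. Every probability we need is then bounded by that of a box in dimension of order $m$, and each coordinate costs a multiple of $\log n$ in the exponent. Passing from coefficients to the sup-norm by the triangle inequality loses a power of $n$, which only changes that multiple. Apart from elementary inequalities, we use only Mercer's theorem and the formula for the white noise likelihood. The entropy theorem that serves as a tool in [4] is bypassed, and we do not reprove it.

Several ingredients are borrowed. Boxes of coefficients and polynomial comparisons of norms are the usual tools for finite random series priors; see Rivoirard and Rousseau [13], Arbel, Gayraud and Rousseau [1], and Shen and Ghosal [15]. Our contribution is to reduce the heat kernel prior to that situation with no loss in the rate, from above or from below. Exponentially decaying variances were studied in the sequence model in [12, 8]. Rosa [14] views the prior of [4] as a random series with a small high-frequency part, in order to compare empirical and integrated losses. Our passage from prior to posterior is a variant of the fractional moment arguments of [17, 18, 9]. The principle behind the lower bound is that of Castillo [2], as in [4].

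Section 2 fixes the geometrical assumptions, and Section 3 defines and truncates the prior. Section 4 verifies the prior mass, sieve and entropy conditions. The upper bounds are in Section 5 and the lower bound is in Section 6. Two short appendices prove the standard facts we need about Besov spaces and eigenvalues.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the space, the prior, the model, $s$ and the Besov norm of the true function. They never depend on $n$ or on the tuning parameter $A$ of Section 3, although the meaning of "$n$ large" may depend on $A$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$.

## 2 The geometrical framework

### 2.1 Volume of balls and heat kernel

Let $\rho$ be the metric and $B(x,r)$ the open ball. The rate theorems of [4] assume the Ahlfors condition
$$\mu(B(x,r))\asymp r^d,\qquad x\in\mathcal M,\ 0<r\le1,\tag{1}$$
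for some $d>0$, and so do we. We are given a nonnegative self-adjoint operator $L$ on $\mathbb L^2$ such that $e^{-tL}$ has a continuous symmetric kernel $P_t$ satisfying
$$\int P_t(x,y)\,d\mu(y)=1,\qquad 0\le P_t(x,y)\le Ct^{-d/2}e^{-c\rho^2(x,y)/t},\qquad 0<t<1.\tag{2}$$
Under (1), these properties follow from the hypotheses of [4, Section 2.2]. The Hölder condition imposed there is needed here only for the continuity of $P_t$. The main example is a compact Riemannian manifold without boundary, with $L=-\Delta$.

### 2.2 Spectral decomposition

By Mercer's theorem, $\mathbb L^2$ has an orthonormal basis $(e_j)_{j\ge1}$ of continuous eigenfunctions of $L$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$, and
$$P_t(x,y)=\sum_{j\ge1}e^{-t\lambda_j}e_j(x)e_j(y),\tag{3}$$
the convergence being uniform. The geometry enters only through the following rough form of Weyl's law, proved in Appendix B.

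**Lemma 1.** *For all $j\ge1$, we have $1+\lambda_j\asymp j^{2/d}$ and $\|e_j\|_\infty\lesssim\sqrt j$.*

### 2.3 Regularity

We treat two cases together:

- $(\mathbb B,\|\cdot\|)=(\mathbb L^2,\|\cdot\|_2)$, with regularity class $\mathcal F_s=B^s_{2,\infty}$;
- $(\mathbb B,\|\cdot\|)=(\mathcal C^0(\mathcal M),\|\cdot\|_\infty)$, with regularity class $\mathcal F_s=B^s_{\infty,\infty}$.

In both cases $\|\cdot\|_2\le\|\cdot\|\le\|\cdot\|_\infty$. Put $V_m=\operatorname{span}(e_1,\dots,e_m)$. Appendix A recalls the definition of the Besov spaces and proves the next lemma.

**Lemma 2.** *Let $s>0$.*

*(i) If $w_0\in\mathcal F_s$, then $\min_{u\in V_m}\|w_0-u\|\lesssim m^{-s/d}$ for all large $m$.*

*(ii) There are $f_0$ in the unit ball of $B^s_{2,\infty}$ and $b\in(0,1]$ such that $\min_{u\in V_m}\|f_0-u\|_2\ge b\,m^{-s/d}$ for all $m\ge1$.*

## 3 Geometrical prior: truncation

### 3.1 Definition of the prior

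Fix $a>1$ and $q>0$. Let $T$ have a density $g$ on $(0,1]$ with
$$g(t)\asymp t^{-a}e^{-\psi(t)},\qquad\psi(t)=t^{-d/2}\log^q(1/t).$$
Let $(\xi_j)$ be independent $N(0,1)$ variables, independent of $T$, and set
$$W^t=\sum_{j\ge1}\sigma_j(t)\,\xi_j\,e_j,\qquad\sigma_j(t)=e^{-\lambda_jt/2}\le1.$$
Lemma 1 gives $\sum_j\sigma_j(t)\|e_j\|_\infty<\infty$, so the series converges uniformly, almost surely. The prior $\Pi$ of [4] is the law of $W^T$ in $\mathbb B$. We write $W^T_m\in V_m$ for the sum of the first $m$ terms.

### 3.2 Negligible and active coefficients

For $s>0$, define
$$\varepsilon_n=\Big(\frac{\log^\beta n}{n}\Big)^{s/(2s+d)},\qquad\beta=\max(1,\,q-d/2).\tag{4}$$
The upper bounds of [4] concern $q=1+d/2$, for which $\beta=1$.

Given a constant $A\ge1$, put
$$m=\lceil A\varepsilon_n^{-d/s}\rceil,\qquad\gamma=\frac{\min(s,d)}{3(2s+d)}.$$
Note that $\varepsilon_n^{-d/s}\log^\beta n=n\varepsilon_n^2$, which tends to infinity and is $o(n)$. For $n$ large,
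$$An\varepsilon_n^2\le m\log^\beta n\le2An\varepsilon_n^2,\qquad n^{2\gamma}\le m\le n,\qquad n^{-1/2}\le\varepsilon_n\le n^{-2\gamma}.\tag{5}$$

**Lemma 3.** *There are $\kappa>0$ and $\delta\in(0,1)$, not depending on $A$, such that the following holds for $n$ large, with*
$$\tau=\kappa\,m^{-2/d}\log n,\qquad k=\lfloor\delta m\rfloor.$$

*(a) If $t\ge\tau$ and $j>m$, then $\sigma_j(t)\le(jn)^{-3}$.*

*(b) If $t\le2\tau$ and $j\le k$, then $\sigma_j(t)\ge n^{-\gamma}$.*

*(c) We have $\mathbb P(T<\tau)\le e^{-cm\log^{q-d/2}n}$ and $\mathbb P(\tau\le T\le2\tau)\ge e^{-Cm\log^{q-d/2}n}$.*

*Proof.* (a) Lemma 1 gives $\lambda_jt/2\ge c\kappa(j/m)^{2/d}\log n$, with $c$ independent of $\kappa$. Since $m\le n$,
$$\log(jn)\le\log(j/m)+2\log n\le(d/2+2)(j/m)^{2/d}\log n.$$
It suffices to fix $\kappa$ with $c\kappa\ge3(d/2+2)$.

(b) Lemma 1 gives $\lambda_jt/2\le C\kappa\delta^{2/d}\log n$, with $C$ independent of $\delta$. Fix $\delta$ with $C\kappa\delta^{2/d}\le\gamma$.

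(c) Since $\log(1/\tau)/\log n\to2/(2s+d)$, we have $\tau\to0$ and $\psi(\tau)\asymp m\log^{q-d/2}n$. The function $\psi$ is decreasing, and $\log(1/t)=o(\psi(t))$ as $t\to0$. Hence $e^{-2\psi}\le g\le e^{-\psi/2}$ near $0$, and
$$\mathbb P(T<\tau)\le e^{-\psi(\tau)/2},\qquad\mathbb P(\tau\le T\le2\tau)\ge\tau e^{-2\psi(\tau)}\ge e^{-3\psi(\tau)}.\qquad\square$$

Let $\Omega_n$ be the event that $|\xi_j|\le jn$ for all $j\ge1$. For $n$ large,
$$\mathbb P(\Omega_n^c)\le\sum_{j\ge1}2e^{-j^2n^2/2}\le e^{-n}.\tag{6}$$
Lemmas 1 and 3(a) give the truncation bound
$$\|W^T-W^T_m\|_\infty\le C\sum_{j>m}(jn)^{-2}\sqrt j\le\frac1n\qquad\text{on }\Omega_n\cap\{T\ge\tau\}.\tag{7}$$
Within $V_m$, Lemma 1 and the inequality $m\le n$ show that
$$\max_{j\le m}|a_j|\le n^{-3}\quad\Longrightarrow\quad\Big\|\sum_{j\le m}a_je_j\Big\|_\infty\le Cm^{3/2}n^{-3}\le\frac1n.\tag{8}$$

## 4 General conditions for posterior rates

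Let $N(\varepsilon,S)$ be the least number of closed balls of $\mathbb B$ of radius $\varepsilon$ needed to cover $S$.

**Proposition 1.** *Let $s>0$ and $w_0\in\mathcal F_s$. For every $q>0$ there is $C_0>0$ such that, for $n$ large,*
$$\Pi(\|w-w_0\|\le\varepsilon_n)\ge e^{-C_0n\varepsilon_n^2}.\tag{9}$$
*If $q\ge1+d/2$, then for every $D>0$ there are closed sets $B_n\subset\mathbb B$ and a constant $D'\ge1$ such that, for $n$ large,*
$$\Pi(B_n^c)\le e^{-Dn\varepsilon_n^2},\tag{10}$$
$$\log N(\varepsilon_n,B_n)\le D'n\varepsilon_n^2.\tag{11}$$

With $D=C_0+4$ and $\bar\varepsilon_n=\sqrt{D'}\,\varepsilon_n$, this gives the three conditions of [4, Section 5], which are part of the conclusions of the theorems there.

*Proof.* **Prior mass.** Lemma 2(i) provides $u=\sum_{j\le k}u_je_j$ with
$$\|w_0-u\|\lesssim k^{-s/d}\lesssim A^{-s/d}\varepsilon_n.$$
Fix $A$ so large that $\|w_0-u\|\le\varepsilon_n/2$. Put $u_j=0$ for $j>k$, and $z_j(t)=u_j/\sigma_j(t)$. For $t\le2\tau$, Lemma 3(b) and (5) give
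$$\sum_{j\le m}z_j(t)^2\le n^{2\gamma}\|u\|_2^2\le m(\|w_0\|+1)^2.$$
Consider the event
$$E=\big\{\tau\le T\le2\tau,\ \ |\xi_j-z_j(T)|\le n^{-3}\text{ for all }j\le m\big\}.$$
The standard normal density is at least $(2\pi)^{-1/2}e^{-z^2-1}$ on $[z-1,z+1]$. So, for $t\in[\tau,2\tau]$,
$$\mathbb P(E\mid T=t)\ge\prod_{j\le m}\frac{2n^{-3}}{\sqrt{2\pi}}\,e^{-z_j(t)^2-1}\ge e^{-Cm\log n}.$$
With Lemma 3(c), this yields $\mathbb P(E)\ge e^{-Cm\log^\beta n}$.

On $E$ we have $|\sigma_j(T)\xi_j-u_j|\le n^{-3}$ for all $j\le m$. Thus on $E\cap\Omega_n$, by (7) and (8),
$$\|W^T-w_0\|\le\|W^T-W^T_m\|+\|W^T_m-u\|+\|u-w_0\|\le\frac2n+\frac{\varepsilon_n}2\le\varepsilon_n.$$
By (5) and (6), $\mathbb P(E\cap\Omega_n)\ge e^{-2CAn\varepsilon_n^2}-e^{-n}$. This proves (9), because $\varepsilon_n\to0$.

**Sieve.** Now let $q\ge1+d/2$, so that $\beta=q-d/2$. With a new value of $A$, set
$$B_n=\Big\{\sum_{j\le m}a_je_j+v:\ \max_{j\le m}|a_j|\le n^2,\ \|v\|\le1/n\Big\}.$$
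This is the sum of a compact set and a closed ball, so it is closed. On $\Omega_n\cap\{T\ge\tau\}$, the coefficients of $W^T_m$ are bounded by $mn\le n^2$, and (7) shows that $W^T\in B_n$. By Lemma 3(c), (5) and (6),
$$\Pi(B_n^c)\le\mathbb P(T<\tau)+\mathbb P(\Omega_n^c)\le e^{-cAn\varepsilon_n^2}+e^{-n}.$$
Choosing $A$ with $cA>D$ proves (10).

**Entropy.** Round each $a_j$ to the nearest multiple of $n^{-3}$ and discard $v$. By (8), this moves an element of $B_n$ by at most $2/n\le\varepsilon_n$. Hence
$$\log N(\varepsilon_n,B_n)\le m\log(2n^5+1)\le12An\varepsilon_n^2.\qquad\square$$

## 5 Posterior rate, main results

### 5.1 Bayesian framework and general result

Suppose that under the parameter $w\in\mathbb B$ the data $X^{(n)}$ have a positive density $p_w$ with respect to a measure $\nu$, jointly measurable in the parameter and the data. For a Borel set $S\subset\mathbb B$, put $p_S=\int_Sp_w\,d\Pi(w)$. Bayes' formula reads $\Pi(S\mid X^{(n)})=p_S/p_{\mathbb B}$. We write $p_0$ and $\mathbb E_0$ for the density and the expectation under the true parameter $w_0$.

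We assume that a semi-distance $d_n$ and a constant $K$ satisfy
$$\int\sqrt{p_vp_w}\,d\nu\le e^{-nd_n^2(v,w)/8}\qquad\text{for all }v,w,\tag{12}$$
$$\int\frac{p_w^2}{p_v}\,d\nu\le e^{K^2n\|v-w\|^2}\quad\text{and}\quad d_n(v,w)\le K\|v-w\|\qquad\text{if }\|v-w\|\le1.\tag{13}$$

**Lemma 4.** *Assume (9), (12), (13) and $\varepsilon_n\le1$, and put $H_n=e^{(C_0+K^2)n\varepsilon_n^2}$. For every Borel set $S$,*
$$\mathbb E_0\Pi(S\mid X^{(n)})\le\sqrt{H_n\,\Pi(S)}.\tag{14}$$
*If $S$ is the closed ball of $\mathbb B$ with centre $v$ and radius $\varepsilon_n$, then also*
$$\mathbb E_0\Pi(S\mid X^{(n)})\le H_n\,e^{-nd_n^2(v,w_0)/20}.\tag{15}$$

*Proof.* Let $U=\{\|w-w_0\|\le\varepsilon_n\}$. The Cauchy–Schwarz inequality gives $\Pi(U)^2\le p_{\mathbb B}\int_Up_w^{-1}d\Pi(w)$. By (13) and (9),
$$\int\frac{p_0^2}{p_{\mathbb B}}\,d\nu\le\frac1{\Pi(U)^2}\int_U\int\frac{p_0^2}{p_w}\,d\nu\,d\Pi(w)\le H_n.$$
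Since $p_S/p_{\mathbb B}\le1$, we get
$$\mathbb E_0\Pi(S\mid X^{(n)})\le\int p_0\Big(\frac{p_S}{p_{\mathbb B}}\Big)^{1/2}d\nu\le\Big(\int\frac{p_0^2}{p_{\mathbb B}}\,d\nu\Big)^{1/2}\Big(\int p_S\,d\nu\Big)^{1/2},$$
which proves (14).

Now let $S$ be the ball. From $p_S^2\le\int_Sp_w^2\,d\Pi(w)$ and (13) we obtain $\int p_S^2/p_v\,d\nu\le H_n$. Hölder's inequality and (12) then give
$$\begin{aligned}\mathbb E_0\Pi(S\mid X^{(n)})&\le\int p_0\Big(\frac{p_S}{p_{\mathbb B}}\Big)^{2/5}d\nu\\&=\int\Big(\frac{p_0^2}{p_{\mathbb B}}\Big)^{2/5}\Big(\frac{p_S^2}{p_v}\Big)^{1/5}\big(\sqrt{p_0p_v}\big)^{2/5}d\nu\ \le\ H_n^{3/5}e^{-nd_n^2(v,w_0)/20}.\qquad\square\end{aligned}$$

**Proposition 2.** *Assume (12) and (13). If $q\ge1+d/2$ and $w_0\in\mathcal F_s$, then there is $M$ such that, for $n$ large,*
$$\mathbb E_0\Pi\big(d_n(w,w_0)\ge M\varepsilon_n\mid X^{(n)}\big)\le2e^{-n\varepsilon_n^2}.$$

*Proof.* Apply Proposition 1 with $D=C_0+K^2+2$. By (14) and (10), the set $B_n^c$ has expected posterior mass at most $e^{-n\varepsilon_n^2}$.

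Cover $B_n$ by at most $e^{D'n\varepsilon_n^2}$ balls of radius $\varepsilon_n$, and let $M>K$. If one of these balls meets $\{d_n(w,w_0)\ge M\varepsilon_n\}$, then by (13) its centre $v$ satisfies $d_n(v,w_0)\ge(M-K)\varepsilon_n$. By (15), all such balls together have expected posterior mass at most
$$\exp\big\{\big(D'+C_0+K^2-(M-K)^2/20\big)\,n\varepsilon_n^2\big\}.$$
For $M$ large, this is at most $e^{-n\varepsilon_n^2}$. $\square$

### 5.2 Applications

In the next three theorems, $s>0$ is arbitrary, $q\ge1+d/2$, the rate $\varepsilon_n$ is given by (4), and $M$ is a large enough constant. For $q=1+d/2$ we have
$$\varepsilon_n=(\log n/n)^{s/(2s+d)},$$
and these theorems, together with Proposition 1, are Theorems 3, 4 and 5 of [4].

**Theorem 1 (Gaussian white noise).** *Let $f_0\in B^s_{2,\infty}$, and let the prior on $f$ be the law of $W^T$. Then*
$$\mathbb E_0\Pi\big(\|f-f_0\|_2\ge M\varepsilon_n\mid X^{(n)}\big)\to0.$$

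For regression, write $\|f\|_{2,n}^2=n^{-1}\sum_{i\le n}f(x_i)^2$.

**Theorem 2 (Fixed design regression).** *Let $f_0\in B^s_{\infty,\infty}$, and let the prior on $f$ be the law of $W^T$. Then, for any design,*
$$\mathbb E_0\Pi\big(\|f-f_0\|_{2,n}\ge M\varepsilon_n\mid X^{(n)}\big)\to0.$$

For densities, let $\Lambda:\mathbb R\to(0,\infty)$ be invertible with $\log\Lambda$ Lipschitz, and put $f_w=\Lambda(w)/\int\Lambda(w)\,d\mu$. The Hellinger distance is $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$.

**Theorem 3 (Density estimation).** *Let $f_0$ be a positive continuous density with $\Lambda^{-1}\circ f_0\in B^s_{\infty,\infty}$, and let the prior on $f$ be the law of $f_{W^T}$. Then*
$$\mathbb E_0\Pi\big(h(f,f_0)\ge M\varepsilon_n\mid X^{(n)}\big)\to0.$$

*Proofs.* By Proposition 2, it is enough to check (12) and (13).

In the two Gaussian models, $w=f$. For white noise, take $\mathbb B=\mathbb L^2$ and $d_n(v,w)=\|v-w\|_2$. The density with respect to the law of pure noise is $p_w=\exp\{n\int w\,dX^{(n)}-n\|w\|_2^2/2\}$. For regression, take $\mathbb B=\mathcal C^0(\mathcal M)$ and $d_n(v,w)=\|v-w\|_{2,n}$. In both models $d_n(v,w)\le\|v-w\|$, and the Gaussian moment generating function gives
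$$\int p_w^\theta\,p_v^{1-\theta}\,d\nu=e^{\theta(\theta-1)nd_n^2(v,w)/2},\qquad\theta\in\mathbb R.$$
The values $\theta=1/2$ and $\theta=2$ yield (12) and (13), with $K=1$.

For densities, take $\mathbb B=\mathcal C^0(\mathcal M)$, $d_n(v,w)=h(f_v,f_w)$ and $w_0=\Lambda^{-1}\circ f_0$, so that $f_{w_0}=f_0$. The integral in (12) equals $(1-d_n^2(v,w)/2)^n$, so (12) holds.

If $\ell$ is the Lipschitz constant of $\log\Lambda$, then $|\log(f_w/f_v)|\le2\ell\|v-w\|$. For $\|v-w\|\le1$, convexity of the exponential gives $|f_w/f_v-1|\le K\|v-w\|$ with $K=e^{2\ell}-1$. Since $|\sqrt x-1|\le|x-1|$,
$$d_n^2(v,w)\le\chi^2:=\int(f_w/f_v-1)^2f_v\,d\mu\le K^2\|v-w\|^2.$$
Finally $\int p_w^2/p_v\,d\nu=(1+\chi^2)^n\le e^{n\chi^2}$, so (13) holds. $\square$

## 6 Lower bound for the rate

The same truncation shows that the rate cannot be improved. If $T\ge\tau$, the field is too close to $V_m$ to approximate a function of smoothness exactly $s$. If $T<\tau$, it has $k$ coefficients whose standard deviations exceed $\varepsilon_n$ by a power of $n$.

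**Theorem 4 (Gaussian white noise, lower bound).** *Let $s>0$ and $q>0$, let $\varepsilon_n$ be given by (4), and let the prior on $f$ be the law of $W^T$. There are $f_0$ in the unit ball of $B^s_{2,\infty}$ and $c_*>0$ such that*
$$\mathbb E_0\Pi\big(\|f-f_0\|_2\le c_*\varepsilon_n\mid X^{(n)}\big)\to0.$$

*Proof.* Take $f_0$ and $b$ from Lemma 2(ii), and let $C_0$ be the constant in (9) for this function. For a new value of $A$, chosen below, put
$$r=\tfrac b2\,m^{-s/d},\qquad c_*=\tfrac b2\,(2A)^{-s/d},\qquad S=\{f:\|f-f_0\|_2\le r\}.$$
For $n$ large, the definition of $m$ and (5) give $1/n<c_*\varepsilon_n\le r\le\varepsilon_n\le n^{-2\gamma}$.

On $\Omega_n\cap\{T\ge\tau\}$, Lemma 2(ii) and (7) give $\|W^T-f_0\|_2\ge2r-1/n>r$. So $W^T\notin S$ on this event.

Now let $t<\tau$. If $W^t\in S$, then $|\sigma_j(t)\xi_j-\langle f_0,e_j\rangle|\le r$ for every $j$. For $j\le k$, Lemma 3(b) shows that this confines $\xi_j$ to a fixed interval of length at most $2rn^\gamma\le2n^{-\gamma}$. The standard normal density is bounded by $1/2$, so $\mathbb P(W^t\in S)\le n^{-\gamma k}$ by independence.

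Combining the two cases with Lemma 3(c), (5) and (6), we obtain
$$\Pi(S)\le n^{-\gamma k}\,\mathbb P(T<\tau)+e^{-n}\le e^{-cm\log^\beta n}+e^{-n}\le2e^{-cAn\varepsilon_n^2}.$$
Choose $A$ with $cA>C_0+1$. Then (14), with $K=1$, gives $\mathbb E_0\Pi(S\mid X^{(n)})\to0$. $\square$

**Remark (the exponents in [4]).** In the arXiv version of [4], the exponent of $\log n/n$ is misprinted as $2s/(2s+d)$ in Theorems 3 and 4, and as $s/(2d+s)$ in Theorem 6. The exponent derived in Section 5 of that paper, and stated in its Theorem 5, is $s/(2s+d)$. With this reading, our Theorem 4 is exactly Theorem 6 of [4] when $q\le1+d/2$.

When $q>1+d/2$, the lower bound printed there carries the additional factor $(\log n)^{q-1-d/2}$. In (4), this factor is raised to the power $s/(2s+d)$. The correction is necessary. The printed radius is eventually larger than $M\varepsilon_n$, so by our Theorem 1 the corresponding ball has posterior mass tending to one, for every $f_0\in B^s_{2,\infty}$. Theorems 1 and 4 thus give the exact rate for every $q\ge1+d/2$.

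## 7 Appendix A: Besov spaces

Let $\Phi$ be a smooth function on $[0,\infty)$, equal to $1$ on $[0,1]$ and supported in $[0,2]$. For $i\ge0$, write
$$\Phi_iw=\sum_j\Phi\big(2^{-i}\sqrt{\lambda_j}\big)\langle w,e_j\rangle e_j.$$
As in [4, 5], the space $B^s_{p,\infty}$ consists of the functions $w\in\mathbb L^p$, taken continuous if $p=\infty$, for which the norm
$$\|w\|_p+\sup_{i\ge0}2^{is}\|w-\Phi_iw\|_p$$
is finite.

*Proof of Lemma 2.* (i) For $m$ large, let $i\ge0$ be the largest integer with $4^{i+1}<\lambda_{m+1}$. Then $\Phi_iw_0\in V_m$. Moreover $4^{i+2}\ge\lambda_{m+1}\gtrsim m^{2/d}$ by Lemma 1. Hence $\|w_0-\Phi_iw_0\|\lesssim2^{-is}\lesssim m^{-s/d}$.

(ii) Let $f=\sum_jj^{-1/2-s/d}e_j$. Its squared distance to $V_m$ is $\sum_{j>m}j^{-1-2s/d}\asymp m^{-2s/d}$. The difference $f-\Phi_if$ involves only indices with $\lambda_j>4^i$, and by Lemma 1 these satisfy $j\ge c2^{id}$. Since $\Phi$ is bounded,
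$$\|f-\Phi_if\|_2^2\lesssim\sum_{j\ge c2^{id}}j^{-1-2s/d}\lesssim2^{-2is}.$$
So $f\in B^s_{2,\infty}$, and a small positive multiple of $f$ serves as $f_0$. $\square$

## 8 Appendix B: Eigenvalues and eigenfunctions

The bounds of Lemma 1 are classical; see [5] for this setting. We derive them directly from (1) and (2).

*Proof of Lemma 1.* **The diagonal of the kernel.** Since $\mu(\mathcal M)=1$, the upper bound in (1) holds for all $r>0$. By Fubini's theorem, for any $u>0$,
$$\int e^{-\rho^2(x,y)/u}\,d\mu(y)=\int_0^\infty e^{-v}\mu\big(B(x,\sqrt{uv})\big)\,dv\lesssim u^{d/2}.$$
With (2), this gives $\int P_{t/2}(x,y)^{1/2}d\mu(y)\lesssim t^{d/4}$ for $0<t<1$. Also $\int P_{t/2}(x,y)^2d\mu(y)=P_t(x,x)$ by (3). Hölder's inequality in the variable $y$ now yields
$$1=\Big(\int P_{t/2}\,d\mu\Big)^3\le\Big(\int P_{t/2}^2\,d\mu\Big)\Big(\int P_{t/2}^{1/2}\,d\mu\Big)^2\lesssim t^{d/2}P_t(x,x).$$
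So, for some $c_1\in(0,1]$,
$$c_1t^{-d/2}\le\sum_ie^{-t\lambda_i}e_i(x)^2\le Ct^{-d/2},\qquad x\in\mathcal M,\ 0<t<1.\tag{16}$$

**Lower bound on $\lambda_j$.** Taking $t=1/(2+\lambda_j)$ in (16) gives
$$\sum_{i\le j}e_i(x)^2\lesssim(1+\lambda_j)^{d/2}.\tag{17}$$
Integrating in $x$, we get $j\lesssim(1+\lambda_j)^{d/2}$.

**Upper bounds.** Define $t\in(0,1)$ by $c_1t^{-d/2}=2j$. Integrating (16) at the times $t$ and $t/2$ gives
$$2j\le\sum_ie^{-t\lambda_i}\le j+e^{-t\lambda_j/2}\sum_ie^{-t\lambda_i/2}\le j+Cje^{-t\lambda_j/2}.$$
Hence $t\lambda_j\lesssim1$, that is, $\lambda_j\lesssim j^{2/d}$. Inserting this in (17) gives $\|e_j\|_\infty^2\lesssim j$. $\square$

## References

[1] J. Arbel, G. Gayraud and J. Rousseau. Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.* 40 (2013).

[2] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2 (2008).

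[3] I. Castillo. *Bayesian nonparametric statistics, St-Flour lecture notes.* arXiv:2402.16422.

[4] I. Castillo, G. Kerkyacharian and D. Picard. Thomas Bayes' walk on manifolds. *Probab. Theory Related Fields* 158 (2014), 665–710. Section and theorem numbers refer to arXiv:1206.0459 (June 2012).

[5] T. Coulhon, G. Kerkyacharian and P. Petrushev. Heat kernel generated frames in the setting of Dirichlet spaces. *J. Fourier Anal. Appl.* 18 (2012).

[6] S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28 (2000).

[7] S. Ghosal and A. W. van der Vaart. Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35 (2007).

[8] A. Hadji and B. Szabó. Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA J. Uncertain. Quantif.* 9 (2021).

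[9] W. Jiang. Some simple formulas for posterior convergence rates. arXiv:1411.2907.

[10] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116 (1993).

[11] W. V. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27 (1999).

[12] D. Pati and A. Bhattacharya. Adaptive Bayesian inference in the Gaussian sequence model using exponential-variance priors. *Statist. Probab. Lett.* 103 (2015).

[13] V. Rivoirard and J. Rousseau. Posterior concentration rates for infinite dimensional exponential families. *Bayesian Anal.* 7 (2012).

[14] P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.

[15] W. Shen and S. Ghosal. Adaptive Bayesian procedures using random series priors. *Scand. J. Statist.* 42 (2015).

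[16] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37 (2009).

[17] S. G. Walker, A. Lijoi and I. Prünster. On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* 35 (2007).

[18] Y. Xing. Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.
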